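# Dynamic Pricing over a Random List of Demand Models: An $N^{2/3}$ Law for the Likelihood Ratio Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who holds $N$ candidate demand curves, and always charges the optimal price of the most likely one, has bounded regret for almost every list containing the truth. Over a continuum of curves the same rule can have linear regret. We determine what happens in between, when the $N$ curves are drawn at random from a smooth two-parameter family. For a typical member of the list, no policy has total regret of order below $N^{2/3}$. The likelihood ratio policy attains this order, up to logarithms and with no exploration, if the sampling density tapers suitably at the boundary of the family. Under uniform sampling its sharp exponent is $4/5$, and $O(\log^2N)$ initial experiments restore $2/3$. If the true curve is missing from the list, the loss per customer is $\tilde O(N^{-2/3})$, the least compatible with such a guarantee on the list. In particular, discarding all but $T^{3/4}$ random curves gives greedy maximum likelihood pricing the optimal regret $\tilde O(\sqrt T)$.

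## I. Introduction

A seller quotes prices to a stream of customers and sees only whether each one buys. The purchase probability at price $p$ is an unknown function $\rho(p)$, the demand model. The regret of a pricing policy is its expected revenue shortfall against a seller who knows $\rho$. The simplest policy fits a model by maximum likelihood and charges the price that is optimal for it. Whether this works depends on the set of models over which the likelihood is maximized.

### A. Between a Finite List and a Continuum

Tehrani, Zhai and Zhao [1] studied this rule on a list of $N$ models, under the name likelihood ratio test (LRT) policy. Its regret is bounded in the horizon if the truth is listed and no two models agree at any of the $N$ optimal prices. Almost every list meets the second condition. Over a two-parameter continuum, however, the greedy rule can settle at a wrong price with positive probability [2]–[4].

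Every generic finite subset of the continuum therefore behaves well, while the continuum does not. How large is the bounded regret of a typical list? And can a seller who only knows the continuum gain by restricting it to such a list?

### B. Main Results

We draw $N$ curves independently from a family $F(a-bp)$, such as linear or logit demand. The sampling density is comparable to the $\alpha$-th power of the distance to the boundary of the parameter set, where $0\le\alpha<1$. Let
$$\beta=\max\Big\{\frac23,\ \frac4{5+2\alpha}\Big\}.\tag{1}$$
Below, $\tilde O$ hides powers of $\log N$, and the true parameter is at a fixed distance from the boundary.

1. Every policy has total regret $\Omega(N^{2/3})$ under most listed models (Theorem 1).
2. The LRT policy has total regret $\tilde O(N^\beta)$ under most listed models (Theorem 3). For $\alpha\ge1/2$ it is thus optimal among all policies, up to logarithms. For $\alpha<1/2$ the exponent $\beta$ is sharp for LRT (Theorem 5), and a warm start of $O(\log^2N)$ customers lowers it to $2/3$.
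3. Under every model, listed or not, LRT has regret $\tilde O(N^\beta+TN^{-2/3})$ at all horizons $T$ (Theorem 4). Any policy that is optimal on the list must pay the second term (Theorem 2).

The intuition is that discreteness makes the policy explore. Suppose the prices stay in a window of width $s$. The listed curves that recommend such prices predict demands there that are about $1/(Ns)$ apart. Changing the slope by $s$ alters predictions across the window by only $s^2$. If $s^2\ll1/(Ns)$, a curve that recommends a price outside the window will usually fit the sales better. So the prices must spread over a width of about $N^{-1/3}$. Lemma 6 makes this rigorous.

### C. Related Work

Conditions for bounded regret in structured bandits appear in [5], [6]. Slivkins, Xu and Zuo [7] characterize when greedy play has sublinear regret on a finite class. Karajgikar, Borrero and Vogiatzis [8] characterize when it has bounded regret in finite partial monitoring. The bounds for greedy play in [1] and [7] grow at least as the inverse square of the smallest gap between the true model and another. Half of any $N$ numbers in $[0,1]$ have a neighbor within $4/N$, so these bounds are typically at least of order $N^2$ here. They also require the truth to be listed.

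For parametric demand the minimax regret is of order $\sqrt T$ [4], [9]. The policies of [3], [4], [9] attain or approach it by deliberate price variation. Keskin and Zeevi [10] study when parameter drift or limited memory prevents incomplete learning. Greedy play is also known to benefit from diverse covariates [11] and from having many independent arms [12]. Our policy keeps all its data, sees no covariates, and has strongly dependent arms.

Finite parameter sets that omit the truth have been used in adaptive control with randomized certainty equivalence [13] and in Thompson sampling with random static particles [14]. The long-run behavior of beliefs over such sets is studied in [14], [15]. To our knowledge, neither the rates above nor exploration caused by discretization has been established before.

We borrow several ideas. Price dispersion as the measure of information comes from [3], [4]. Pivoting a curve about its optimal price to obtain a lower bound comes from [9]. The boundary trap in Section VI is modeled on [2], [3].

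## II. Problem Statement

Prices lie in $[l,u]$ with $l>0$. For $\theta=(a,b)\in\mathbb R^2$ write $z_\theta(p)=a-bp$. The demand models and revenues are
$$\rho_\theta(p)=F(z_\theta(p)),\qquad r_\theta(p)=p\rho_\theta(p),\qquad\theta\in\Theta,$$
where $\Theta$ is compact and convex with nonempty interior. We make two assumptions.

* $F$ is $C^2$, with $0<F<1$ and $F'>0$, on a neighborhood of the range of $z_\theta(p)$.
* Each $r_\theta$ has a maximizer $\psi(\theta)\in(l,u)$, and $r_\theta(\psi(\theta))-r_\theta(p)\ge c(p-\psi(\theta))^2$ for a fixed $c>0$.

For linear, logit and probit demand the last inequality is automatic, since $(\log r_\theta)''\le-1/u^2$.

Customer $t$ is offered $p_t$ and buys ($o_t=1$) with probability $\rho_\theta(p_t)$. The regret is
$$\Delta_\theta(T)=\mathbb E_\theta\sum_{t\le T}\big[r_\theta(\psi(\theta))-r_\theta(p_t)\big],\qquad T\le\infty.$$

Let $d(\theta)$ be the distance from $\theta$ to the boundary of $\Theta$. The list $\theta_1,\dots,\theta_N$ is i.i.d. from a law $\mu$ on $\Theta$ whose density lies between two positive multiples of $d(\theta)^\alpha$. Policies may depend on the list, and regret is always computed with the list held fixed.

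Fix $0<\delta<\frac12\max d$ and put $\Theta_0=\{\theta\in\Theta:d(\theta)\ge\delta\}$. The positive constants $c,C$ may change from line to line and depend only on the family, $\mu$ and $\delta$. Throughout, $N$ is sufficiently large, and
$$L=\log N,\qquad\varepsilon=L/N.$$

**Lemma 1.** *The loss $r_\theta(\psi(\theta))-r_\theta(p)$ is at most $C(p-\psi(\theta))^2$. For $\theta,\theta'\in\Theta$ and $q\in[l,u]$,*
$$|\psi(\theta)-\psi(\theta')|\le C|\theta-\theta'|,\tag{2}$$
$$|\theta-\theta'|\le C\big(|z_{\theta-\theta'}(q)|+|\psi(\theta)-q|+|\psi(\theta')-q|\big).\tag{3}$$

*Proof.* The first claim is Taylor's theorem. Write $\psi,\psi'$ for the two optimal prices. Then
$$2c(\psi-\psi')^2\le(r_\theta-r_{\theta'})(\psi)-(r_\theta-r_{\theta'})(\psi')\le C|\theta-\theta'||\psi-\psi'|,$$
which gives (2). The first-order condition reads $b=H(z_\theta(\psi))/\psi$, where $H=F/F'$ is Lipschitz. This bounds $|b-b'|$ by the right side of (3). Finally, $a-a'=z_{\theta-\theta'}(q)+q(b-b')$. ∎

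## III. The Limits of Any Policy

We first establish the benchmarks. Policies in this section may use any price in $[l,u]$.

**Lemma 2.** *There is $c_0>0$ with the following property. If $\Delta_\theta(T)\le R$ and $Tz_{\theta'-\theta}(\psi(\theta))^2+R(b'-b)^2\le c_0$, then*
$$\Delta_{\theta'}(T)\ge cT(\psi(\theta)-\psi(\theta'))^2-CR.$$

*Proof.* Let $Q=\sum_{t\le T}(p_t-\psi(\theta))^2$, so that $\mathbb E_\theta Q\le CR$. By the chain rule, the Kullback–Leibler divergence between the laws of the history under $\theta$ and $\theta'$ is at most
$$C\,\mathbb E_\theta\sum_{t\le T}z_{\theta'-\theta}(p_t)^2\le Cc_0,$$
which is at most $1/8$ for small $c_0$. By Markov's inequality, $Q\le CR$ with probability at least $3/4$ under $\theta$. By Pinsker's inequality this event has probability at least $1/2$ under $\theta'$. On it, $\sum_{t\le T}(p_t-\psi(\theta'))^2\ge\frac T2(\psi(\theta)-\psi(\theta'))^2-CR$. ∎

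**Theorem 1.** *Let $0<\eta<1$ and $N\ge\eta^{-8}$. There is a number $K$, determined by the list and satisfying $\mathbb EK\le C\eta N$, such that no policy has $\Delta_{\theta_i}(\infty)\le\eta^5N^{2/3}$ for more than $K$ indices $i$.*

*Proof.* We may assume that $\eta$ is small. Put $R=\eta^5N^{2/3}\ge1$ and $s=(\eta N)^{-1/3}$. Both $s$ and $Rs^2=\eta^{13/3}$ are small.

Classify models by their optimal price to precision $s$ and their optimal revenue to precision $s^2$. There are at most $Cs^{-3}=C\eta N$ classes. If $\theta,\theta'$ share a class, Lemma 1 gives $|r_{\theta'}(\psi(\theta))-r_\theta(\psi(\theta))|\le Cs^2$. Hence
$$|z_{\theta'-\theta}(\psi(\theta))|\le Cs^2,$$
and $|b'-b|\le Cs$ by (3).

Suppose some policy has total regret at most $R$ under both models. Lemma 2 with $T=\lfloor cs^{-4}\rfloor$ yields $|\psi(\theta)-\psi(\theta')|\le Cs^2\sqrt R$, and then $|b'-b|\le Cs^2\sqrt R$ by (3). So $\theta'$ lies in a parallelogram $P(\theta)$ of area $Cs^4\sqrt R$ that does not depend on the policy.

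Let $K$ be the number of classes plus the number of $i$ for which $P(\theta_i)$ contains another listed model. The second number has mean at most $CN^2s^4\sqrt R=C\eta^{7/6}N$. ∎

Bounded regret under one model also forces a loss under its neighbors.

**Theorem 2.** *Suppose a policy has $\Delta_\theta(\infty)\le R$, where $R\ge1$ and $d(\theta)\ge2\delta$. Then some $\theta'\in\Theta_0$ has $\Delta_{\theta'}(T)\ge cT/R$ for all $T\ge CR^2$.*

*Proof.* Take $\theta'=\theta+s(\psi(\theta),1)$ with $s=c/\sqrt R$. Then $z_{\theta'-\theta}(\psi(\theta))=0$, so (3) gives $|\psi(\theta')-\psi(\theta)|\ge cs$. Apply Lemma 2. ∎

## IV. The LRT Policy on a Random List

### A. The Policy

Let $\ell_t(\theta)$ be the log-likelihood of the first $t$ outcomes. The *leader* $\hat\theta_t$ is a listed model maximizing $\ell_t$. As in [1], $\hat\theta_0$ is uniform on the list. Later ties are broken arbitrarily.

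The *plain* LRT policy offers $p_{t+1}=\psi(\hat\theta_t)$ for all $t\ge0$. The *warm-started* policy first offers each of $l$ and $u$ to $\lceil L^2\rceil$ customers and then follows the same rule. We treat both together, with $\beta$ given by (1) for the plain policy and $\beta=2/3$ for the warm-started one.

Fix the true parameter $\theta^*\in\Theta_0$, listed or not, and set $p^*=\psi(\theta^*)$ and $\lambda_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*)$. Let $\bar p_t$ be the mean of the first $t$ prices, and define
$$J_t=t\sigma_t^2=\sum_{i\le t}(p_i-\bar p_t)^2,\qquad\|v\|_t^2=\sum_{i\le t}z_v(p_i)^2=t\,z_v(\bar p_t)^2+J_tv_2^2$$
for $v=(v_1,v_2)$. Both $J_t$ and $\|v\|_t$ are nondecreasing in $t$. For $\theta,\theta+v\in\Theta$, Taylor's theorem gives
$$|\ell_t(\theta+v)-\ell_t(\theta)-\nabla\ell_t(\theta)\cdot v|\le C\|v\|_t^2.\tag{4}$$
The intercept score is $U_t(\theta)=\partial_a\ell_t(\theta)=\sum_{i\le t}\xi_i(\theta)$. Here $\xi_i(\theta)=(o_i-F)F'/(F(1-F))$, evaluated at $z_\theta(p_i)$.

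Call the list *regular* if, for every parallelogram $P$, the number of listed models in $P$ lies between $\frac12N\mu(P)-40L$ and $2N\mu(P)+40L$. A regular list meets every parallelogram of mass greater than $80\varepsilon$. The next two lemmas are proved in the Appendix.

**Lemma 3.** *The list is regular with probability at least $1-1/N$.*

**Lemma 4.** *Fix a list and a policy. For a constant $\kappa>0$, the variable*
$$Z=\max_j\sup_{t\ge0}\big[\tfrac12\lambda_t(\theta_j)+\kappa\|\theta_j-\theta^*\|_t^2\big]$$
*satisfies $\Pr\{Z>L+x\}\le e^{-x}$. Moreover, the following hold on an event $\mathcal E$ of probability at least $1-N^{-2}$.*

*(i) $Z\le4L$, and $\lambda_t(\theta_j)\ge-4L-C\|\theta_j-\theta^*\|_t^2$ for all $j,t$.*

*(ii) For all $j$, $t\le N^{4/3}$ and $m\ge1$, at most $CLm\sqrt t$ times $\tau\in[t,2t)$ satisfy both $|U_\tau(\theta_j)|\le m$ and $\lambda_\tau(\theta_j)\ge-5L$.*

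From now on the list is regular.

**Lemma 5.** *Put $A_t=t(\varepsilon\sigma_t+\varepsilon^2)$. On $\mathcal E$, for all $t\ge1$,*
$$\lambda_t(\hat\theta_t)\ge-4L-CA_t,\qquad\|\hat\theta_t-\theta^*\|_t^2\le C(L+A_t),\tag{5}$$
$$|\hat\theta_t-\theta^*|^2\le C(L/J_t+\varepsilon/\sigma_t).\tag{6}$$

*Proof.* Let $y=\min\{c,\sqrt{\varepsilon/\sigma_t}\}$ with $c$ small, and $x=C\varepsilon/y$ with $C$ large. The parallelogram $\{\theta^*+v:|z_v(\bar p_t)|\le x,\ |v_2|\le y\}$ lies within $\delta/2$ of $\theta^*$ and has mass greater than $80\varepsilon$. So some listed model has $\|\theta_j-\theta^*\|_t^2\le tx^2+J_ty^2\le CA_t$.

The leader is at least as likely as this model, so (i) gives both parts of (5). Since $J_t\le Ct$, we have $|v|^2\le C\|v\|_t^2/J_t$. This gives (6) when $\varepsilon\le\sigma_t$, and otherwise (6) is trivial. ∎

### B. Exploration from Discreteness

Set
$$s_0=N^{-\beta/2}L^{-2},\quad t_0=\lceil N^\beta L^6\rceil,\quad s_1=N^{-1/3}L^{-2},\quad t_1=\lfloor N^{4/3}L^{-6}\rfloor.$$

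**Lemma 6.** *On $\mathcal E$, $J_t\ge cts_1^2$ for $4t_0\le t\le t_1$.*

A leader must have a small score, or a neighbor would beat it. By Lemma 4(ii), no model can keep a small score for long. Hence many different models lead, and the list is too sparse for all of them to recommend nearly the same price.

*Proof.* We show that $J_{2t}\ge ts^2/4$ in two cases:

* (A) the policy is plain and $(t,s)=(t_0,s_0)$;
* (B) $s=s_1$, $t_0\le t\le t_1$ and $J_t\ge L^{3/2}$.

This suffices. Either case (A) or the warm start gives $J_{2t_0}\ge L^{3/2}$, and then (B) applies throughout $[2t_0,t_1]$. In both cases $ts^2\ge L^2$ and $Ns^3\le L^{-6}$.

*Step 1: there are many quiet times.* Suppose $J_{2t}<ts^2/4$, and put $q=\bar p_t$. Splitting the sample into halves shows that $2t(q-\bar p_{2t})^2\le J_{2t}$. Therefore
$$\sum_{i\le2t}(p_i-q)^2\le2J_{2t}<ts^2/2.\tag{7}$$
Call $\tau\in[t,2t)$ *quiet* if $|\psi(\hat\theta_\tau)-q|\le s$. By (7), more than $t/2$ times are quiet.

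For $\tau\in[t,2t)$ we have $\sigma_\tau\le s$, so $A_\tau=o(1)$. Since $\|\cdot\|_t\le\|\cdot\|_\tau$, (5) gives
$$\lambda_\tau(\hat\theta_\tau)\ge-5L,\qquad\|\hat\theta_\tau-\theta^*\|_\tau^2\le CL,\qquad|z_{\hat\theta_\tau-\theta^*}(q)|\le C\sqrt{L/t}\le s.\tag{8}$$

*Step 2: few models lead at quiet times.* Fix one such model $\theta^\circ$. By (3) and (8), all of them lie in a parallelogram containing $\theta^\circ$, of diameter at most $Cs$ and area at most $Cs\sqrt{L/t}$. Put
$$S=L^3s,\qquad D=\max\{d(\theta^\circ),S\}.$$
The density on this parallelogram is at most $CD^\alpha$. We also have
$$ND^\alpha s\ge cL\sqrt t.\tag{9}$$
In case (A) this follows from $D\ge s$ and $\beta(2+\alpha)/2<1$. In case (B), $|\hat\theta_\tau-\theta^*|^2\le CL/J_t=o(1)$, so all these leaders have $d\ge\delta/2$. Then (9) follows from $Ns_1\ge L\sqrt{t_1}$.

By regularity and (9), the number of models that lead at quiet times is
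$$n\le CND^\alpha s\sqrt{L/t}.\tag{10}$$

*Step 3: a quiet leader has a small score.* Define $h=L^{5/4}/(ND^\alpha S)$. From $Ns^3\le L^{-6}$ and (9) we get $Ss\le h\le s$, and in particular $th\ge1$. Every parallelogram of mass at least $cD^\alpha hS=cL^{1/4}\varepsilon$ contains a listed model. We claim that, for quiet $\tau$ and $\theta=\hat\theta_\tau$,
$$|U_\tau(\theta)|\le Cth.\tag{11}$$
Below, $x$ ranges over the numbers with $h\le|x|\le2h$ that have the sign of $U_\tau(\theta)$.

Suppose first that $d(\theta)\ge2(u+2)S$. Consider $v=x(1,0)+y(q,1)$, where $|y|\le S$ and $y$ has the sign of $\nabla\ell_\tau(\theta)\cdot(q,1)$. The points $\theta+v$ form a parallelogram of area $hS$ on which $d\ge d(\theta)/2\ge cD$. One of them is listed, so it is no more likely than $\theta$. Since $z_v(p)=x+y(q-p)$, (4) and (7) give
$$0\ge h|U_\tau(\theta)|-C(th^2+tS^2s^2).$$
As $Ss\le h$, this proves (11).

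Suppose instead that $d(\theta)<2(u+2)S$. Then we are in case (A), $D\le CS$, and $|\theta-\theta^*|\ge\delta/2$. The last part of (8) implies $|b-b^*|\ge c$. Consider $v=x(1,0)+y(\theta^*-\theta)$ with $S\le y\le2S$. The points $\theta+v$ form a parallelogram of area at least $chS$. On it $d\ge\delta S-2h\ge cD$, by concavity of $d$. So again one of these points is listed. By (4), (8) and $Z\le4L$,
$$\nabla\ell_\tau(\theta)\cdot(\theta^*-\theta)\ge-\lambda_\tau(\theta)-C\|\theta-\theta^*\|_\tau^2\ge-CL.$$
Another use of (4) gives $0\ge h|U_\tau(\theta)|-CSL-Cth^2$. Because $\beta\ge4/(5+2\alpha)$,
$$\frac{th^2}{SL}\ge\frac{cL^{7/2}}{N^2s_0^{5+2\alpha}L^{9+6\alpha}}\ge cL^{9/2-2\alpha}\ge1.$$
So (11) holds here too.

*Step 4: counting.* By (8), (11) and Lemma 4(ii), each model leads at no more than $CLht^{3/2}$ quiet times. By (10), the number of quiet times is at most
$$CL^{3/2}ND^\alpha s\,h\,t=CL^{-1/4}t.$$
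This contradicts Step 1. ∎

Write $e_t=p_t-p^*$ and $Q_t=\sum_{i\le t}e_i^2$, and put $X=N^{-1/3}L^6$. On $\mathcal E$, Lemma 6 with (2) and (6) yields
$$e_{t+1}^2\le CN^{2/3}L^5/t\quad(4t_0\le t\le t_1),\qquad Q_{t_1}\le CN^\beta L^6,\tag{12}$$
$$L/J_t\le CX^2/L\quad(t\ge t_1).\tag{13}$$

### C. The Size of the Bounded Regret

**Theorem 3.** *For every $i$ and $0<\eta<1$, the LRT policy satisfies*
$$\Pr\big\{\theta_i\in\Theta_0\ \text{ and }\ \Delta_{\theta_i}(\infty)>C\eta^{-2}N^\beta L^{25}\big\}\le C\eta+1/N,$$
*where the probability is over the list.*

*Proof.* Condition on $\theta^*=\theta_i\in\Theta_0$. Let $g(\theta)=|z_{\theta-\theta^*}(\psi(\theta))|$ be the error of a model at its own price, and define
$$G(r)=\sum_{j\ne i:\ |\theta_j-\theta^*|\le r}g(\theta_j)^{-2}.$$

We first show that $\mu\{\theta:|\theta-\theta^*|\le r,\ g(\theta)\le w\}\le Crw$. This is clear if $w\ge r$. Otherwise, by (2), the optimal prices of these models are covered by $Cr/w$ intervals of length $w$. By (3), two such models with prices in the same interval are within $Cw$ of each other. Each interval therefore accounts for mass at most $Cw^2$.

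Take $w=\eta/(Nr)$. With probability at least $1-C\eta$, no term of $G(r)$ has $g\le w$. Summing over dyadic ranges of $g$, the remaining terms have expected sum at most $CNr/w$. Markov's inequality now gives
$$G(r)\le(Nr/\eta)^2\tag{14}$$
with probability at least $1-C\eta$. Fix a regular list satisfying (14) for both $r=X$ and $r=\operatorname{diam}\Theta$.

Since $\theta^*$ is listed, every leader has $\lambda_t(\hat\theta_t)\ge0$, and hence $\kappa\|\hat\theta_t-\theta^*\|_t^2\le Z$. Each use of $\theta_j$ adds $g(\theta_j)^2$ to $\|\theta_j-\theta^*\|_t^2$. So $\theta_j$ is used at most $C(1+Z)/g(\theta_j)^2$ times in all.

On $\mathcal E$, every leader after time $t_1$ is within $X$ of $\theta^*$, by (13). Off $\mathcal E$, Lemma 4 gives $\mathbb E[(1+Z)\mathbf 1_{\mathcal E^c}]\le CLN^{-2}$. Together with (12), these facts give
$$\Delta_{\theta^*}(\infty)\le C\big(N^\beta L^6+LX^2G(X)+LN^{-2}G(\operatorname{diam}\Theta)\big)\le C\big(N^\beta L^6+\eta^{-2}N^{2/3}L^{25}\big).\qquad∎$$

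Theorems 1 and 3 identify $N^{2/3}$, up to logarithms, as the optimal total regret under a typical listed model, for every $\alpha$. In particular, for $\alpha\ge1/2$, exploration prices such as those proposed in [1] can gain at most a polylogarithmic factor.

## V. Extension to Demand Models Outside the List

When the truth is unlisted, no leader is ever correct. We must rule out a slow drift of the price over very long horizons.

**Theorem 4.** *For every regular list, every $\theta^*\in\Theta_0$ and every $T$, the LRT policy satisfies*
$$\Delta_{\theta^*}(T)\le C\big(N^\beta L^6+TN^{-2/3}L^{12}\big).$$

*Proof.* The event $\mathcal E^c$ contributes at most $CTN^{-2}$, so we work on $\mathcal E$. By (12) we may assume $T>t_1$. Let $\bar e_t=\bar p_t-p^*$. We claim that
$$|\bar e_t|\le2X\qquad(t\ge t_1).\tag{15}$$
By (12), $|\bar e_{t_1}|\le Ct_0/t_1+CN^{-1/3}L^{11/2}=o(X)$. Suppose $\bar e_t$ later exceeds $2X$; the other direction is symmetric. Put
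$$q=p^*+X,\qquad w=X/L^2,\qquad\zeta=\varepsilon/X^2=w/L^{15}.$$
We show that crossing $[q,q+w]$ requires more models than the list has.

For $y\in[X,X+w]$, let $\tau\ge t_1$ be the first time with $\bar e_{\tau+1}>y$. Then $e_{\tau+1}>X$ and $|\bar e_\tau-y|\le C/t_1\le\zeta$. By (2), (6) and (13), we have $X^2\le CX^2/L+C\varepsilon/\sigma_\tau$. Thus $\sigma_\tau\le C\zeta$.

Some $i$ with $\lfloor\tau/2\rfloor\le i<\tau$ satisfies $|p_{i+1}-\bar p_\tau|\le2\sigma_\tau$. For this $i$ we also have $|\bar p_i-\bar p_\tau|\le2\sigma_\tau$ and $\sigma_i\le2\sigma_\tau$. Set $\theta_y=\hat\theta_i$. Both $\psi(\theta_y)$ and $\bar p_i$ are within $C\zeta$ of $p^*+y$. By (5),
$$z_{\theta_y-\theta^*}(\bar p_i)^2\le C(L/t_1+\varepsilon\zeta+\varepsilon^2)\le(Xw)^2.$$
Now (3) gives $|\theta_y-\theta^*|\le CX$, and hence $|z_{\theta_y-\theta^*}(q)|\le CXw$. Another use of (3) shows that any two of the $\theta_y$ are within $Cw$ of each other.

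All the $\theta_y$ thus lie in one parallelogram of area $CXw^2$. By regularity there are at most $C(NXw^2+L)\le CL^{14}$ of them. But their prices come within $C\zeta$ of every point of $[q,q+w]$, so there are at least $cw/\zeta=cL^{15}$ of them. This contradiction proves (15).

Let $t'$ be the last time in $[t_1,T]$ with $\sigma_{t'}\le X$, or $t_1$ if there is none. Since $Q_t=t(\sigma_t^2+\bar e_t^2)$, we have $Q_{t'}\le Q_{t_1}+5t'X^2$. For $t'<t<T$, (6) and (13) give $e_{t+1}^2\le C(X^2/L+\varepsilon/X)\le X^2$. Hence $Q_T\le Q_{t_1}+5TX^2+C$, and (12) completes the proof. ∎

**Corollary.** *Let $\alpha\ge1/2$ and $N=\lceil T^{3/4}\rceil$. With probability at least $1-1/N$ over the list, the plain LRT policy has regret $O(\sqrt T\log^{12}T)$ simultaneously for all $\theta^*\in\Theta_0$.*

## VI. An Example: The Boundary Exponent Is Sharp

We now show that the second term in (1) is necessary. Take $[l,u]=[0.5,1.25]$ and the linear curves
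$$\rho(p)=y(2-p)+\omega(1-p),\qquad0.2\le y\le0.3,\quad0\le\omega\le0.2.$$
The coordinates $(y,\omega)$ are linear in $(a,b)$, and the assumptions of Section II hold. Since $\psi=1-\omega/(2y+2\omega)$, we have $\omega\le1-\psi\le3\omega$. Every model on the edge $\omega=0$ recommends the price $1$. A single early refusal can hold the leader near this edge for a long time.

**Theorem 5.** *In this family, for every regular list, every $\theta^*\in\Theta_0$ and every $T\ge2$, the plain LRT policy satisfies*
$$\Delta_{\theta^*}(T)\ge c\min\{T,\ N^{4/(5+2\alpha)}L^{-3}\}.$$

*Proof.* Put $t_2=\lfloor N^{4/(5+2\alpha)}L^{-3}\rfloor$ and $S=1/(L\sqrt{t_2})$. By regularity, with probability at least $c$ we have $p_1\le0.9$ and $o_1=0$. By Doob's inequality, with probability at least $1-CL^{-3/2}$,
$$\max_{t\le t_2}\Big|\sum_{i=2}^t\xi_i(\theta^*)\min\{1-p_i,3S\}\Big|\le L^{-1/4}.$$
Work on the intersection of these two events with $\mathcal E$, which has probability at least $c$. We show by induction that $\hat\theta_t=(\hat y,\hat\omega)$ has $\hat\omega\le S$ for $1\le t\le t_2$. This proves the theorem, because $p^*\le1-c$.

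The induction hypothesis gives $0\le1-p_i\le3S$ for $2\le i\le t$. Hence $J_t\le\sum_{i\le t}(1-p_i)^2\le C$. By (5), $\|\hat\theta_t-\theta^*\|_t^2\le CL$, and so $t(\hat y-y^*)^2\le CL$. Every $\theta\in\Theta$ with $|y-\hat y|\le t^{-1/2}$ therefore has $\|\theta-\theta^*\|_t^2\le CL$.

We have $\xi_1(\theta)\le-1$ and $|\xi_i(\theta)-\xi_i(\theta^*)|\le C|z_{\theta-\theta^*}(p_i)|$. So for these $\theta$,
$$\partial_\omega\ell_t(\theta)=\sum_{i\le t}\xi_i(\theta)(1-p_i)\le-0.1+L^{-1/4}+CS\sqrt{tL}\le-0.05.\tag{16}$$

We next find an interval $I$, within $t^{-1/2}$ of $\hat y$, with two properties: $\ell_t(y,\hat\omega)\ge\ell_t(\hat\theta_t)-CS/L$ for $y\in I$, and $I\times[S/4,S/2]$ contains a listed model.

* If $t\ge L^2$, then $\hat y$ is at distance at least $c$ from $0.2$ and $0.3$. Let $I$ start at $\hat y$, extend in the direction of the sign of $\partial_y\ell_t(\hat\theta_t)$, and have length $h=\sqrt{S/(Lt_2)}$. By (4), the likelihood loss is at most $Cth^2\le CS/L$. The rectangle has mass at least $cS^{1+\alpha}h\ge cL^{7/4}/N$.
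* If $t<L^2$, let $I$ consist of the points at distance between $h=S/L^3$ and $2h$ from $\hat y$, on the side toward $0.25$. The loss is at most $Cth\le CS/L$. The mass is at least $cSh^{1+\alpha}$, which is $N^{-(4+2\alpha)/(5+2\alpha)}$ up to logarithms.

In both cases the mass exceeds $80\varepsilon$. If $\hat\omega>S$, then by (16) the listed model in the rectangle has log-likelihood at least $\ell_t(\hat\theta_t)-CS/L+S/40>\ell_t(\hat\theta_t)$. This is impossible, and the induction is complete. ∎

For $\alpha=1/2$, combine Theorems 2–5, taking $\eta=1/L$ in Theorem 3. With probability tending to one over the list, the worst-case regret of plain LRT over $\Theta_0$ in this family is, for all $T\ge2$,
$$\min\{T,N^{2/3}\}+TN^{-2/3}$$
up to powers of $\log N$. A list can thus be too long as well as too short, and $T^{3/4}$ is the right size.

## VII. Conclusion

For a random list of $N$ curves from a smooth two-parameter family, the best bounded regret is $N^{2/3}$ up to logarithms. The LRT policy attains it once the boundary effect is removed by tapering or by a short warm start. The gaps in the list supply the exploration, and the same mechanism protects the seller when the truth is unlisted. We have not optimized the logarithmic factors, and our constants depend on the distance of the truth from the boundary. Families with more than two parameters remain open.

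## Appendix: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* We use the relative deviation bounds of Vapnik and Chervonenkis [16, Theorem 5.1]. Suppose a class of sets cuts out at most $\mathcal S$ subsets of any $2N$ points, and let $\mu_N$ be the empirical law. Then each of the events
$$\exists P:\ \mu(P)-\mu_N(P)>\gamma\sqrt{\mu(P)},\qquad\exists P:\ \mu_N(P)-\mu(P)>\gamma\sqrt{\mu_N(P)}$$
has probability at most $4\mathcal Se^{-N\gamma^2/4}$. A parallelogram is an intersection of four half-planes, so $\mathcal S\le(2N)^8$. Take $\gamma^2=40\varepsilon$ and use $\gamma\sqrt x\le(x+\gamma^2)/2$. ∎

*Proof of Lemma 4.* Let $\Lambda$ be the one-step likelihood ratio of $\theta$ to $\theta^*$ at price $p$, and let $z=z_{\theta-\theta^*}(p)$. The Hellinger and $\chi^2$ formulas for Bernoulli laws give
$$\mathbb E_{\theta^*}\Lambda^{1/2}\le e^{-\kappa z^2},\qquad\mathbb E_{\theta^*}\Lambda^{-1}\le e^{Cz^2}.$$
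Hence $\exp(\frac12\lambda_t(\theta)+\kappa\|\theta-\theta^*\|_t^2)$ and $\exp(-\lambda_t(\theta)-C\|\theta-\theta^*\|_t^2)$ are supermartingales. Ville's inequality and a union bound give the tail bound for $Z$. They also show that (i) fails with probability at most $2N^{-3}$.

For (ii), it suffices to treat integers $m\le\lceil\sqrt t\rceil$, so there are at most $2N^3$ triples $(j,t,m)$. Fix one. We use a discrete form of Tanaka's local time estimate, Khasminskii's iteration, and a change of measure.

When the true model is $\theta_j$, the process $U_\tau=U_\tau(\theta_j)$ is a martingale. Its increments are bounded by a constant $B$ and have conditional variance at least $c$. Call $\tau\in[t,2t)$ a *visit* if $|U_\tau|\le m$.

Let $\phi$ be the $C^1$ convex function that equals $x^2/2$ for $|x|\le m+B$ and is linear outside. Then $\phi(U_\tau)$ has nonnegative drift at all times and drift at least $c$ at visits. Also, $\phi$ is $(m+B)$-Lipschitz. So for any stopping time $\nu\in[t,2t]$, the conditional expected number of visits from $\nu$ onward is at most
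$$C\,\mathbb E_{\theta_j}[\phi(U_{2t})-\phi(U_\nu)\mid\mathcal F_\nu]\le C(m+B)B\sqrt t.$$
By Markov's inequality, there is an integer $n_0\le Cm\sqrt t$ such that $n_0$ further visits have conditional probability at most $1/e$. Iterating, $kn_0$ visits have probability at most $e^{-k}$ under $\theta_j$.

Now let $\nu$ be the time of the $kn_0$-th visit at which $\lambda_\tau(\theta_j)\ge-5L$. Changing measure at $\nu$ gives
$$\Pr\nolimits_{\theta^*}\{\nu<2t\}=\mathbb E_{\theta_j}\big[e^{-\lambda_\nu(\theta_j)};\ \nu<2t\big]\le e^{5L-k}.$$
Take $k=\lceil11L\rceil$ and sum over the triples. Then (ii) fails with probability at most $2N^{-3}$. ∎
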